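# Extracting Globally Extendable Points without Simplicial Regularity: Upper and Lower Bounds in the Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

A flat or simplicially regular clique block of a sparse moment relaxation can reveal part of a global minimizer. We study the cost of doing without these conditions. We show that the points whose evaluation vectors lie in the range of a block of order $\kappa$ and rank $r$ are covered by at most $r$ rational maps of degree at most $\kappa$ in at most $(\kappa!\,r)^{1/\kappa}$ parameters, however large the clique is.

Fix $\kappa\ge2$, and suppose that a maximum-rank optimal solution is given exactly, in an input of size $N$. If the relaxation is value exact and a clique of rank $r$ has a rank-one boundary block, we compute a globally extendable point of that clique in time $N^{O(r^{1/\kappa})}$. Under the running intersection property, with clique ranks at most $r$ and separator ranks at most $\kappa$, the same time suffices to decide value exactness and, when it holds, to find a global minimizer. Examples show that the exponent is optimal up to a constant factor under the Exponential Time Hypothesis, and that finding a minimizer is NP-hard at separator rank $\kappa+1$.

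## 1 Introduction

Moment relaxations bound the minimum of a polynomial optimization problem (POP) by semidefinite programming (Lasserre, 2001). Correlative sparsity makes them usable on large problems by splitting the moment matrix into clique blocks (Waki et al., 2006; Lasserre, 2006). Even when the bound is exact, a minimizer must still be recovered from these blocks. The standard procedures require a block to decompose into finitely many atoms in a recognizable way. We ask what can be recovered when it does not.

**Problem statement.** Consider
$$
f^\star=\min\Big\{f(x)=\sum_{\ell=1}^p f_\ell(x_{\Delta_\ell})\ :\ x_{\Delta_\ell}\in K_\ell,\ \ell\in[p]\Big\},\tag{1}
$$
where the cliques $\Delta_\ell$ cover $[n]$ and each $K_\ell$ is basic semialgebraic. Write $X^\star$ for the set of minimizers and $\rho_\kappa$ for the value of the sparse relaxation of order $\kappa$.

We use the terminology of Sun (2026). The relaxation is *value exact* if $\rho_\kappa=f^\star$. An assignment on $J\subseteq[n]$ is *globally extendable* if it lies in $\pi_J(X^\star)$. The *boundary* of a clique consists of the variables that also occur in another clique.

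**Extraction methods.** The criteria of Lasserre (2006), Nie et al. (2026) and Fantuzzi and Fuentes (2025) combine flatness of all clique blocks with conditions on their overlaps. Sun (2026) treats one clique of a value-exact relaxation, using the simplicial regularity of Kang and Yang (2026):

- A simplicially regular block of maximum rank has a globally extendable atom (Theorem 7 there).
- If the boundary block has maximum rank one, every atom of a full-degree locally feasible representation is globally extendable (Theorem 10 there).

For an arbitrary block of rank $r$, one can use the affine relations in its kernel to eliminate all but $r-1$ variables and then run a general semialgebraic algorithm. The exponent of the running time is then linear in $r$.

> *If only the rank of a block is known to be small, how hard is it to obtain a globally extendable point?*

**Contributions.** The answer is governed by
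$$
k=k(r,\kappa):=\min\Big\{j:\tbinom{j+\kappa}{\kappa}>r\Big\},
\qquad (\kappa!\,r)^{1/\kappa}-\kappa<k\le(\kappa!\,r)^{1/\kappa}.\tag{2}
$$
In the complexity statements, $\kappa\ge2$ is fixed and the input, of size $N$, includes an exact optimal solution whose moment and localizing blocks have maximum rank.

(I) **A block of rank $r$ behaves like a clique with $k$ variables.** The real zeros of its kernel, which we call *candidates*, are covered by at most $r$ rational maps of degree at most $\kappa$ in $k$ parameters. These maps are computable in polynomial time (Theorem 5). No genericity or finiteness is assumed.

(II) **Extraction needs no atomic representation.** Under value exactness and a rank-one boundary, we describe all globally extendable points of the clique and compute one in time $N^{O(k)}$ (Theorem 8). Under the running intersection property (RIP), with clique ranks at most $r$ and finitely many candidates on each separator, we decide value exactness in the same time and find a minimizer when it holds (Theorem 9). Separator ranks at most $\kappa$ suffice. If the cliques themselves have finitely many candidates, the time drops to $2^{O(k)}N^{O(1)}$.

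(III) **Examples mark the limits.** Both exponents are optimal up to a constant factor under the Exponential Time Hypothesis (ETH). Unless P = NP, the separator rank $\kappa$ cannot be raised to $\kappa+1$, and RIP cannot be omitted (Theorem 11). Unconditionally, one block of rank at most $r$ can arise from $\kappa^{k-1}$ value-exact problems whose unique extendable points all differ (Example 2).

**Paper organization.** §2 introduces candidate sets, and §3 gives a motivating example. We prove the upper bounds in §4 and construct the matching examples in §5. Appendix A discusses related work.

**Notation.** $\mathbb R[x_J]_d$ is the space of polynomials of degree at most $d$ in the variables indexed by $J$, and $v_d$ is its vector of monomials. The map $\pi_J$ is the coordinate projection. The rank of a clique, boundary or separator means the rank of its moment block of order $\kappa$.

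## 2 Sparse moment relaxations and candidate sets

### 2.1 Maximum-rank solutions

Let $K_\ell=\{g\ge0\ (g\in G_\ell),\ h=0\ (h\in H_\ell)\}$, with the constant $1$ included in $G_\ell$. Assume that the feasible set $K$ of (1) is nonempty and compact, and that all data have degree at most $2\kappa$.

A sparse moment sequence $y$ defines a linear functional $L_y$ on $\sum_\ell\mathbb R[x_{\Delta_\ell}]_{2\kappa}$. The relaxation minimizes $L_y(f)$ subject to
$$
L_y(1)=1,\qquad L_y(gP^2)\ge0\quad(g\in G_\ell),\qquad L_y(hP)=0\quad(h\in H_\ell),\tag{3}
$$
for all $\ell$ and all $P\in\mathbb R[x_{\Delta_\ell}]$ for which the argument has degree at most $2\kappa$. We assume that its optimal face $\mathcal F_\kappa$ is nonempty.

The quadratic form $P\mapsto L_y(gP^2)$ is the moment block when $g=1$ and a localizing block otherwise. Denote its kernel by $W_{\ell,g}(y)$.

**Definition 1 (Maximum-rank solution).** A point $\bar y\in\mathcal F_\kappa$ is a *maximum-rank solution* if each of its moment and localizing blocks has the largest rank attained by that block on $\mathcal F_\kappa$.

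The kernel of an average of positive semidefinite forms is the intersection of their kernels. Hence maximum-rank solutions exist and, as in Sun (2026, Lemma 6),
$$
W_{\ell,g}(\bar y)\subseteq W_{\ell,g}(y)\qquad\text{for all }y\in\mathcal F_\kappa.\tag{4}
$$
From now on $\bar y$ denotes such a solution.

The cover has RIP if, in the given order, each *separator* $S_\ell=\Delta_\ell\cap\bigcup_{i<\ell}\Delta_i$ with $\ell\ge2$ lies in a clique $\Delta_{\sigma(\ell)}$ with $\sigma(\ell)<\ell$.

### 2.2 Candidates and global minimizers

**Definition 2 (Candidate set).** For $J$ contained in a clique, let $M^J_t=L_{\bar y}\big(v_t(x_J)v_t(x_J)^\top\big)$. The *candidate set* is
$$
V_J=\{a:v_\kappa(a)\in\operatorname{range}M^J_\kappa\}
=\{a:P(a)=0\text{ for all }P\in\ker M_\kappa^J\}.
$$

The kernel consists of the $P\in\mathbb R[x_J]_\kappa$ with $L_{\bar y}(P^2)=0$. Thus $\pi_S(V_J)\subseteq V_S$ whenever $S\subseteq J$.

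A block is *simplicially regular* if its minimal face in the cone of positive semidefinite moment matrices is generated by linearly independent matrices $v_\kappa(a_i)v_\kappa(a_i)^\top$.

**Lemma 1 (Finite candidate sets).** *The set $V_J$ is finite in each of the following cases:*

1. *$\operatorname{rank}M^J_\kappa\le\kappa$, in which case $|V_J|\le\operatorname{rank}M^J_\kappa$;*
2. *$\operatorname{rank}M^J_t=\operatorname{rank}M^J_{t-1}$ for some $1\le t\le\kappa$;*
3. *$M^J_\kappa$ is simplicially regular.*

*Proof.* Among at most $\kappa+1$ distinct points, each is separated from the others by a product of at most $\kappa$ affine functions. Their evaluation vectors are therefore independent, which proves case 1.

In case 2, every monomial of degree $t$ is congruent modulo the kernel to a polynomial of lower degree. The kernel thus generates a zero-dimensional ideal.

In case 3, let $a\in V_J$. Then $M^J_\kappa-\varepsilon v_\kappa(a)v_\kappa(a)^\top\succeq0$ for small $\varepsilon>0$, so $v_\kappa(a)v_\kappa(a)^\top$ lies in the minimal face. Since it has rank one, $a$ is one of the $a_i$. ∎

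The localizing blocks refine the candidate set of a clique to
$$
Z_\ell=\{a\in K_\ell:\ g(a)P(a)=0\text{ for all }g\in G_\ell,\ P\in W_{\ell,g}(\bar y)\}\subseteq V_{\Delta_\ell}.\tag{5}
$$
The next lemma is a primal counterpart of the description of minimizers in Nie et al. (2026, Theorem 3.1). It does not need dual attainment.

**Lemma 2 (Local description of minimizers).** *The set $\{x:x_{\Delta_\ell}\in Z_\ell\text{ for all }\ell\}$ equals $X^\star$ if the relaxation is value exact, and is empty otherwise.*

*Proof.* We show that it equals $\{x\in K:f(x)=\rho_\kappa\}$. If $x\in K$ and $f(x)=\rho_\kappa$, the evaluation functional $\delta_x$ is optimal. By (4), $g(x)P(x)^2=0$ for all $P\in W_{\ell,g}(\bar y)$, so $x_{\Delta_\ell}\in Z_\ell$.

Conversely, suppose $x_{\Delta_\ell}\in Z_\ell$ for all $\ell$. Every block of $\delta_x$ vanishes on the kernel of the corresponding block of $\bar y$. Hence $(L_{\bar y}-\varepsilon\delta_x)/(1-\varepsilon)$ satisfies (3) for small $\varepsilon>0$. Its objective value is at least $\rho_\kappa$, which gives $f(x)\le\rho_\kappa$. Since $x\in K$, equality holds. ∎

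### 2.3 Computational model and tools

The input consists of the POP and $\bar y$. Our upper bounds hold in two models. For rational input, $N$ is the bit length and time counts bit operations. For real input, $N$ is the number of entries and time counts arithmetic operations and sign tests. The lower bounds concern rational input. Constants in running times may depend on $\kappa$.

Points are returned as *real univariate representations*: their coordinates are rational functions of a specified real root of a univariate polynomial.

**Proposition 3 (Milnor, 1964; Basu et al., 2006, Chapter 13).**

1. *A subset of $\mathbb R^j$ defined by equations of degree at most $d$ has at most $d(2d-1)^{j-1}$ connected components.*
2. *Given $s$ polynomials of degree at most $d$, with $d\ge2$, in $j$ variables, one can compute a point in every connected component of every realizable sign condition, together with the signs, in $s^{j+1}d^{O(j)}$ operations. The representations have degree $d^{O(j)}$. For integer coefficients of bit length $\tau$, all bit lengths are at most $\tau d^{O(j)}$.*

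By part 2 with $j\le2$, one can also find the sign of a polynomial at a represented point, and compare coordinates of two such points, in time polynomial in the sizes involved.

## 3 A motivating example

A block of low rank may involve many variables that satisfy no affine relation. Its nonlinear relations can still remove most of them.

**Example 1.** Take $\kappa=2$ and one clique with $d^2$ variables $x_{ij}$, $i,j\in[d]$, subject to $1-x_{ij}^2\ge0$. Minimize the sum of $(x_{ij}x_{i'j'})^2$ over all pairs of distinct variables.

Here $\rho_2=f^\star=0$, and every optimal block has all products of two distinct variables in its kernel. For the uniform measure on the feasible parts of the coordinate axes, these products span the kernel. The maximum rank is therefore $r=2d^2+1$, and the candidate set is the union of the axes. By Lemma 1, the block is neither flat nor simplicially regular.

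Let $R_i$ and $C_j$ be the row and column sums of $(x_{ij})$, and put $D=\sum_iR_i$. Modulo the kernel,
$$
D\,x_{ij}\equiv x_{ij}^2\equiv R_iC_j .
$$
Thus $x_{ij}=R_iC_j/D$ at every candidate with $D\ne0$. The only other candidate is the origin. All $d^2$ coordinates are recovered from $2d<\sqrt{2r}$ linear forms.

The next section finds such identities for every block.

## 4 Extraction from blocks of arbitrary rank

### 4.1 Rational charts for the candidate set

Let $x=(x_1,\dots,x_m)$ and $t=(t_1,\dots,t_k)$. For a subspace $W\subseteq\mathbb R[x]_\kappa$ and a matrix $U\in\mathbb R^{k\times m}$, define
$$
T_{W,U}:\mathbb R[t]_\kappa\to\mathbb R[x]_\kappa/W,\qquad P\mapsto P(Ux)+W.
$$

**Definition 3 (Stable matrices and denominators).** The matrix $U$ is *stable* for $W$ if no change of a single entry of $U$ increases $\operatorname{rank}T_{W,U}$. The space of *denominators* is
$$
\mathcal D(W,U)=\{D\in\mathbb R[t]_{\kappa-1}:\ x_iD(Ux)+W\in\operatorname{im}T_{W,U}\text{ for all }i\in[m]\}.
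$$

Thus a denominator $D$ comes with polynomials $Q_i\in\mathbb R[t]_\kappa$ such that
$$
x_iD(Ux)-Q_i(Ux)\in W,\qquad i\in[m].\tag{6}
$$
Enlarging $W$ can only enlarge $\mathcal D(W,U)$. We obtain denominators by differentiating relations among the linear forms $Ux$.

**Lemma 4 (Derivatives of relations).** *If $U$ is stable for $W$ and $P\in\ker T_{W,U}$, then $\partial_jP\in\mathcal D(W,U)$ for every $j\in[k]$.*

*Proof.* Fix $i$ and $j$. Let $T(\tau)$ be the map obtained by adding $\tau$ to the entry $U_{ji}$. It depends polynomially on $\tau$, and $T(0)P=0$. By the chain rule,
$$
\lim_{\tau\to0}\tau^{-1}T(\tau)P=x_i(\partial_jP)(Ux)+W.
$$
Choose $R_1,\dots,R_e$ whose images form a basis of $\operatorname{im}T(0)$. If the limit were outside this image, the vectors $T(\tau)R_1,\dots,T(\tau)R_e,\tau^{-1}T(\tau)P$ would be independent for small $\tau\neq0$. This contradicts stability. ∎

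A denominator handles the candidates at which it does not vanish. On the remaining candidates it is itself a relation of lower degree, so we can differentiate again. The process ends after $\kappa$ levels.

**Theorem 5 (Rational charts).** *Let $W\subseteq\mathbb R[x_1,\dots,x_m]_\kappa$ be a subspace of codimension $r\ge1$, let $V\subseteq\mathbb R^m$ be its zero set, and put $k=k(r,\kappa)$. There are at most $r$ triples*
$$
(U,D,Q)\in\mathbb Z^{k\times m}\times\mathbb R[t]_{\kappa-1}\times(\mathbb R[t]_\kappa)^m,
$$
*called charts, such that every $a\in V$ satisfies, for at least one of them,*
$$
D(Ua)\ne0,\qquad a=\frac{Q(Ua)}{D(Ua)}.\tag{7}
$$
*For fixed $\kappa$, the charts can be computed deterministically in time polynomial in $m$ and the size of a given basis of $W$.*

*Proof.* For a finite list $\mathcal U$ of matrices, define
$$
W_0=W,\qquad
W_s=W_{s-1}+\operatorname{span}\{D(Ux):U\in\mathcal U,\ D\in\mathcal D(W_{s-1},U)\},\quad s\in[\kappa].\tag{8}
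$$
By induction on $s$, adding a matrix to $\mathcal U$ shrinks none of these spaces. We start with the empty list and add matrices until $1\in W_\kappa$.

*Finding a stable matrix.* Put $\Phi(U)=\sum_{s=0}^{\kappa-1}\operatorname{rank}T_{W_s,U}$, so that $\Phi\le\kappa r$. Start from $U=0$. While $\Phi$ can be increased by resetting one entry to a value in $\{0,\dots,\kappa^2r\}$, do so.

We claim that the final $U$ is stable for all of $W_0,\dots,W_{\kappa-1}$. Regard one entry as a variable $\tau$. Each $T_{W_s,U}$ is a matrix with at most $r$ rows whose entries have degree at most $\kappa$ in $\tau$. Its rank therefore falls below its maximum over $\tau\in\mathbb R$ for at most $\kappa r$ values of $\tau$. Some $\tau\in\{0,\dots,\kappa^2r\}$ thus maximizes all $\kappa$ ranks at once. That value does not increase $\Phi$, so the current entry also maximizes all of them.

*Making progress.* Suppose $1\notin W_\kappa$, and take $U$ as above. By (2), $\dim\mathbb R[t]_\kappa>r$, so some nonzero $P_0\in\mathbb R[t]_\kappa$ satisfies $P_0(Ux)\in W_0$. Its degree $e$ is positive because $1\notin W_0$.

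Differentiate successively with respect to the variables of a monomial of degree $e$ in $P_0$. This gives $P_0,P_1,\dots,P_e$, with $P_e$ a nonzero constant. In particular $P_e\notin W_e$. Let $s\ge1$ be the first index with $P_s(Ux)\notin W_s$.

Then $P_{s-1}(Ux)\in W_{s-1}$, and Lemma 4 gives $P_s\in\mathcal D(W_{s-1},U)$. Adding $U$ to the list therefore strictly enlarges $W_s$. Since $\sum_{s=1}^\kappa\dim(W_s/W)\le\kappa r$, we reach $1\in W_\kappa$ after at most $\kappa r$ additions.

*Reading off the charts.* For each $s$, choose a basis of $W_s/W_{s-1}$ among the generators $D(Ux)$ in (8). For each chosen generator, compute $Q$ satisfying (6) with $W_{s-1}$ in place of $W$. This gives $\dim(W_\kappa/W)\le r$ triples.

Let $a\in V$. All of $W_0$ vanishes at $a$, while $1\in W_\kappa$ does not. Take the first $s$ such that $W_s$ does not vanish at $a$. A chosen generator of level $s$ then has $D(Ua)\neq0$. Since $W_{s-1}$ vanishes at $a$, evaluating (6) gives (7).

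*Running time.* The list contains at most $\kappa r$ matrices with entries at most $\kappa^2r$. After each addition, we recompute (8) from $W$ and $\mathcal U$. This takes $\kappa$ rounds of linear algebra on matrices of polynomial size. As $\kappa$ is fixed, bit lengths also remain polynomial. ∎

The number of parameters is optimal to within one. Indeed, a positive definite block in $k-1$ variables has rank at most $r$ and candidate set $\mathbb R^{k-1}$.

The charts give a form of Sun's Theorem 7 with no regularity assumption.

**Corollary 6 (Size of the candidate set).** *Let $\kappa\ge2$, let $M^J_\kappa$ have rank at most $r$, and put $k=k(r,\kappa)$. Then $V_J$ has at most $r\kappa^2(2\kappa^2-1)^k\le\kappa^{5k+2}$ connected components. If the relaxation is value exact, $V_J$ contains $\pi_J(X^\star)$.*

*Proof.* For each chart, consider the points $(t,u)\in\mathbb R^{k+1}$ satisfying $uD(t)=1$ and $(D^\kappa P(Q/D))(t)=0$ for all $P\in\ker M_\kappa^J$. These equations have degree at most $\kappa^2$. The continuous map $(t,u)\mapsto uQ(t)$ sends their solutions into $V_J$, and the images cover $V_J$.

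Proposition 3 gives the first bound. The second follows from $r<(\kappa+1)^k\le\kappa^{2k}$ and $2\kappa^2\le\kappa^3$. The inclusion follows from Lemma 2. ∎

### 4.2 Extraction through boundaries and separators

We now search the sets $Z_\ell$ in the parameters of the charts.

**Lemma 7 (Sampling a clique).** *Fix $\kappa\ge2$, and let $\Delta_\ell$ have rank at most $r$. A finite set $Y_\ell\subseteq Z_\ell$ meeting every connected component of $Z_\ell$ can be computed in time $N^{O(r^{1/\kappa})}$. If $V_{\Delta_\ell}$ is finite, time $2^{O(r^{1/\kappa})}N^{O(1)}$ suffices.*

*Proof.* Apply Theorem 5 to the kernel of the clique block. Using bases of the kernels in (5), describe $Z_\ell$ by sign conditions on $N^{O(1)}$ polynomials $P$ of degree at most $2\kappa$. For a chart, put $\widetilde P=D^{2\kappa}P(Q/D)$. This polynomial has degree at most $2\kappa^2$ and has the sign of $P(Q/D)$ wherever $D\ne0$.

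Apply Proposition 3 to $D$ and the polynomials $\widetilde P$. Keep the sample points $t$ with $D(t)\ne0$ and $Q(t)/D(t)\in Z_\ell$. Let $Y_\ell$ consist of their images, over all charts. The cost is $N^{O(k)}$.

Given $a\in Z_\ell$, choose a chart satisfying (7). The point $Ua$ lies in a connected component of some sign condition. The map $Q/D$ sends that component onto a connected subset of $Z_\ell$ containing $a$. Its sample point therefore maps into the component of $a$.

If $V_{\Delta_\ell}$ is finite, use only two polynomials: $D$ and $\sum_P\widetilde P^2$, summed over a basis of the kernel. The same argument finds every point of $V_{\Delta_\ell}$ in time $2^{O(k)}N^{O(1)}$. We then test each point for membership in $Z_\ell$. ∎

The next theorem removes the atomic representation from Sun's boundary certificate, given a maximum-rank solution. It requires neither RIP nor bounds on the other clique ranks.

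**Theorem 8 (Extraction at a rank-one boundary).** *Fix $\kappa\ge2$ and assume $\rho_\kappa=f^\star$. At a maximum-rank solution, let $\Delta_\ell$ have rank at most $r$ and let its boundary have rank one. Then*
$$
\pi_{\Delta_\ell}(X^\star)=Z_\ell .
$$
*Given that solution, a point in every connected component of this set can be computed in time $N^{O(r^{1/\kappa})}$, or in time $2^{O(r^{1/\kappa})}N^{O(1)}$ if $V_{\Delta_\ell}$ is finite.*

*Proof.* Lemma 2 gives $\pi_{\Delta_\ell}(X^\star)\subseteq Z_\ell$. By Lemma 1, the boundary has at most one candidate, so all points of $Z_\ell$ agree on it.

Let $a\in Z_\ell$ and $x^\star\in X^\star$. Replacing $x^\star_{\Delta_\ell}$ by $a$ leaves the restrictions to all other cliques unchanged. By Lemma 2, the new point is a minimizer. Lemma 7 gives the running times. ∎

Under RIP we can allow larger separator ranks, and value exactness no longer has to be assumed.

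**Theorem 9 (Deciding exactness and extracting a minimizer).** *Fix $\kappa\ge2$ and assume RIP. Suppose that a maximum-rank solution is given at which every clique has rank at most $r$ and every separator has finitely many candidates. The latter holds if each separator block has rank at most $\kappa$, is flat, or is simplicially regular.*

*Then, in time $N^{O(r^{1/\kappa})}$, one can decide whether $\rho_\kappa=f^\star$ and, if so, compute a global minimizer. If every $V_{\Delta_\ell}$ is finite, time $2^{O(r^{1/\kappa})}N^{O(1)}$ suffices.*

*Proof.* Call a family $a_\ell\in Z_\ell$ *compatible* if $a_\ell$ and $a_{\sigma(\ell)}$ agree on $S_\ell$ for all $\ell\ge2$. By RIP and induction on $\ell$, a compatible family assembles into a point of $\mathbb R^n$. By Lemma 2, such a family exists exactly when the relaxation is value exact, and it then gives a minimizer.

If a separator $S$ lies in $\Delta_\ell$, then $\pi_S$ maps $Z_\ell$ into the finite set $V_S$. It is therefore constant on each connected component of $Z_\ell$. Hence a compatible family stays compatible when each $a_\ell$ is replaced by a point of $Y_\ell$ in the same component.

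It remains to search the finite sets $Y_\ell$ of Lemma 7. For $\ell=p,\dots,2$, delete from $Y_{\sigma(\ell)}$ every point that agrees on $S_\ell$ with no remaining point of $Y_\ell$. No member of a compatible family in $\prod_\ell Y_\ell$ is ever deleted. Conversely, any surviving point of $Y_1$ extends to a compatible family by choosing partners for $\ell=2,\dots,p$.

This search is polynomial in the total size of the sets $Y_\ell$, so the bounds of Lemma 7 apply. ∎

## 5 Examples for the lower bounds

Throughout this section, $\kappa\ge2$ and $f=0$. The relaxation is then value exact whenever $K\ne\varnothing$. We recognize maximum-rank solutions as follows.

**Lemma 10 (A test for maximum rank).** *Let $f=0$, and let $\bar y$ be represented on each clique by a finitely supported probability measure $\mu_\ell$. Suppose that, for every $\ell$:*

1. *the equalities in $H_\ell$ hold on $\operatorname{supp}\mu_\ell$;*
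2. *every polynomial of degree at most $\kappa$ vanishing on $\operatorname{supp}\mu_\ell$ is a sum $\sum_{h\in H_\ell}hP_h$ with all terms of degree at most $\kappa$;*
3. *every $g\in G_\ell\setminus\{1\}$ has degree $2\kappa-1$ or $2\kappa$, and $\int g\,d\mu_\ell>0$.*

*Then $\bar y$ is a maximum-rank solution.*

*Proof.* By condition 3, every localizing block is a positive scalar. Together with condition 1, this gives feasibility and hence optimality. A kernel polynomial $P$ of a moment block vanishes on the support. Condition 2 then gives $L_y(P^2)=\sum_hL_y(hP_hP)=0$ for every feasible $y$. ∎

We first show that the exponent in Corollary 6 has the right order. This remains true for a list that need only contain one extendable point.

**Example 2 (One solution for exponentially many problems).** Put $h(s)=\prod_{j=1}^{\kappa}(s-j)$ and $e(u)=\prod_{j=0}^{\kappa}(u-2j)$. For each $a\in[\kappa]^q$, define a POP by
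$$
\begin{aligned}
\Delta_1=\{x_1,\dots,x_q,u\}:&\quad h(x_i)=0,\quad e(u)(u-1)=0,\quad e(u)(x_i-a_i)=0\quad(i\in[q]),\\
\Delta_2=\{u,z\}:&\quad e(u-1)=0,\quad z=0.
\end{aligned}
$$

*Global problem.* The second clique forces $u$ to be odd, so $e(u)\ne0$. The only feasible point is $(x,u,z)=(a,1,0)$.

*Relaxation.* Let $\nu_0$ and $\nu_1$ give mass $2^{-2\kappa}\binom{2\kappa+1}{j}$ to the even and the odd $j\in\{0,\dots,2\kappa+1\}$, respectively. They have the same moments through degree $2\kappa$, because a finite difference of order $2\kappa+1$ annihilates polynomials of lower degree. Thus
$$
\mu_1=\operatorname{Unif}([\kappa]^q)\otimes\nu_0,\qquad\mu_2=\nu_1\otimes\delta_0
$$
define a sparse moment sequence $\bar y$. In degree at most $\kappa$, the polynomials vanishing on the first support are spanned by the $h(x_i)$. Those vanishing on the second are the multiples of $z$. Lemma 10 applies. For $J=\{x_1,\dots,x_q\}$, the block has rank $\binom{q+\kappa}{\kappa}-q$, and $V_J=[\kappa]^q$.

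*Extendability.* The sequence $\bar y$ does not depend on $a$, yet $a$ is the only extendable candidate on $J$. A list computed from $\bar y$ alone and guaranteed to contain an extendable point must therefore have at least $\kappa^q$ entries. For $r>\kappa$, taking $q=k(r,\kappa)-1$ gives a block of rank at most $r$ that requires $\kappa^{k-1}$ entries.

An algorithm may also read the constraints, and the remaining examples account for this. We use two consequences of ETH:

- 3-SAT on $q$ variables cannot be solved in time $2^{o(q)}$ (Impagliazzo and Paturi, 2001).
- A complete subgraph on $q$ vertices in a $d$-vertex graph cannot be detected in time $F(q)d^{o(q)}$ for any computable $F$ (Chen et al., 2006).

As usual in this setting, little-$o$ bounds are taken to be effective.

**Theorem 11 (Limits of extraction).** *Fix $\kappa\ge2$. Consider value-exact instances with rational data, given together with a rational maximum-rank solution.*

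1. *Under ETH, an extendable point of a clique of rank $r$ with a rank-one boundary cannot be found in time $F(r)N^{o(r^{1/\kappa})}$, for any computable $F$.*
2. *Under ETH, it cannot be found in time $2^{o(r^{1/\kappa})}N^{O(1)}$, even if every clique has finitely many candidates.*
3. *Unless P = NP, a global minimizer cannot be found in polynomial time on chain covers with clique ranks $2\kappa+1$ and separator ranks $\kappa+1$.*
4. *Unless P = NP, a global minimizer cannot be found in polynomial time on general covers with clique ranks at most $8$ and pairwise overlaps of rank at most $2$.*

*Parts 1 and 2 hold for covers with two cliques, so they apply to both Theorem 8 and Theorem 9.*

*Proof.* Examples 3–6 below treat the four parts in order. Each constructs, in polynomial time, a POP whose feasible points encode the solutions of a hard problem. It also constructs a sequence $\bar y$ satisfying Lemma 10, without knowing whether a solution exists.

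If a solution exists, the instance is value exact and satisfies the stated rank conditions. We run the supposed algorithm for its allowed time and accept exactly when its output encodes a solution. This decides the hard problem within a time bound excluded by the respective hypothesis. ∎

**Example 3 (The exponent of $N$).** Take a graph on $[d]$, with $d>\kappa$ and $q\le d$. Use the cliques $\Delta_1=\{x_1,\dots,x_q,b\}$ and $\Delta_2=\{b,z\}$. Impose $b=1$ on both and $z=0$ on $\Delta_2$. On $\Delta_1$, impose $b^{2\kappa-2}g\ge0$ for each of the quadratics
$$
(x_i-1)(d-x_i),\qquad (x_i-c)(x_i-c-1),\qquad (x_i-\alpha)^2+(x_j-\beta)^2-1 .
$$
Here $i\ne j$ range over $[q]$, $c$ ranges over $[d-1]$, and $(\alpha,\beta)$ ranges over pairs of equal or nonadjacent vertices.

*Global problem.* The first two families force $x\in[d]^q$. The third forces $x_1,\dots,x_q$ to be distinct and pairwise adjacent.

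*Relaxation.* Let $x$ be uniform on $[d]^q$, with $b=1$ and $z=0$. The first two families have positive means because $d\ge3$. Each coordinate has variance $(d^2-1)/12$, so the third has mean at least $(d^2-1)/6-1>0$.

Since $d>\kappa$, a polynomial of degree at most $\kappa$ vanishing on the first support is a multiple of $b-1$. Lemma 10 applies. The boundary $\{b\}$ has rank one, and $\Delta_1$ has rank $r=\binom{q+\kappa}{\kappa}$.

*Extraction.* An extendable point of $\Delta_1$ is a complete subgraph on $q$ vertices. Since $r^{1/\kappa}=\Theta(q)$ and $N=d^{O(1)}$, part 1 follows.

**Example 4 (Finitely many candidates).** Take a 3-SAT formula on $q$ variables, with three distinct variables in each clause. Keep the cliques and equalities of Example 3, and add $x_i^2=1$ on $\Delta_1$. For a clause $C$, let $\chi_C$ be the multilinear cubic on $\{\pm1\}^q$ that indicates its violation. Replace the inequalities by
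$$
b^{2\kappa-3}\big(\tfrac12-\chi_C(x)\big)\ge0\qquad\text{for all clauses }C.
$$

*Global problem.* The feasible values of $x$ are the satisfying assignments.

*Relaxation.* Let $x$ be uniform on $\{\pm1\}^q$. Each inequality has mean $3/8$. Reduction modulo $b-1$ and the $x_i^2-1$ does not raise degrees and leaves a multilinear polynomial, which is determined by its values on the cube. Lemma 10 therefore applies. The first clique has candidate set $\{\pm1\}^q\times\{1\}$ and rank $r=\sum_{j\le\kappa}\binom qj$. The second has rank one.

*Extraction.* Here $r^{1/\kappa}=\Theta(q)$ and $N=q^{O(1)}$, which gives part 2.

At rank $\kappa+1$, the candidate set of a separator can be a whole line. The next example shows that this already causes hardness.

**Example 5 (Separator rank $\kappa+1$).** Let $w_1,\dots,w_p$ be positive integers. On the chain $\Delta_\ell=\{s_{\ell-1},s_\ell\}$, impose
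$$
h_\ell=(s_\ell-s_{\ell-1})^2-w_\ell^2=0.
$$
On the end cliques, add $g(\pm s_0)\ge0$ and $g(\pm s_p)\ge0$, where $g(s)=s\big(1+(1+s)^{2\kappa-2}\big)$.

*Global problem.* Since $g(s)$ has the sign of $s$, we have $s_0=s_p=0$. Feasible points correspond to signs $\epsilon_\ell$ with $\sum_\ell\epsilon_\ell w_\ell=0$. Deciding their existence is the NP-complete problem PARTITION (Karp, 1972).

*Relaxation.* Let $s_0$ be uniform on $\{-\kappa,\dots,\kappa\}$, and let $s_\ell=s_{\ell-1}+\epsilon_\ell w_\ell$ with independent uniform signs. Binomial expansion computes the clique moments in polynomial time. Each $s_\ell$ is symmetric and takes more than $\kappa$ values, so
$$
\mathbb E\,g(\pm s_\ell)=\sum_{j\text{ odd}}\binom{2\kappa-2}{j}\,\mathbb E\,s_\ell^{\,j+1}>0 .
$$
The support on $\Delta_\ell$ has more than $\kappa$ points on each of the two lines of $h_\ell=0$. A polynomial of degree at most $\kappa$ vanishing there is thus a multiple of $h_\ell$, and Lemma 10 applies.

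*Extraction.* Every clique has rank $\binom{\kappa+2}2-\binom\kappa2=2\kappa+1$, and every separator has rank $\kappa+1$. This gives part 3.

**Example 6 (Small overlaps without RIP).** In a 3-SAT formula as in Example 4, give each occurrence of a variable $x_i$ its own copy $z_{C,j}$. Form a clique $\{x_i,z_{C,j}\}$ with $x_i^2=1$ and $z_{C,j}=x_i$. For each clause, form a clique $z_C=\{z_{C,1},z_{C,2},z_{C,3}\}$ with
$$
z_{C,j}^2=1\quad(j=1,2,3),\qquad z_{C,1}^{2\kappa-4}\big(\tfrac12-\chi_C(z_C)\big)\ge0.
$$

*Global problem.* Feasible points again correspond to satisfying assignments.

*Relaxation.* Let the $x_i$ be independent uniform signs, with every copy equal to its original. Lemma 10 applies as in Example 4.

*Extraction.* Every clique measure has at most eight atoms. Two cliques share at most one variable, which takes two values. This gives part 4.

## 6 Conclusion

At a fixed order $\kappa\ge2$ and an exactly known maximum-rank solution, simplicial regularity of a clique can be traded for computation. Under the boundary or separator conditions of Theorems 8 and 9, the exponent of the running time is of order $r^{1/\kappa}$, and ETH rules out a smaller order. Among bounds on separator rank alone, $\kappa$ is the exact threshold unless P = NP. All of our arguments use exact kernels. We do not know whether the charts have a stable counterpart for blocks that are only numerically of low rank.

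## Appendix A: Related work

**Extraction from moment relaxations.** Lasserre et al. (2008) use kernels of maximum-rank moment matrices to compute real radicals. Sun (2026) applies maximum rank to a single clique and is our starting point. The flatness criteria of Lasserre (2006), Nie et al. (2026) and Fantuzzi and Fuentes (2025) are cheaper than our algorithms and do not need maximum rank. They are sufficient conditions for exactness, whereas Theorem 9 gives a complete test under its assumptions.

**Rank-one tensors in a subspace.** Finding candidates amounts to intersecting a linear space with a Veronese variety. Johnston et al. (2023), Dastidar et al. (2025) and Kang and Yang (2026) give efficient methods for generic planted instances of such intersection problems. Barak et al. (2017) treat an approximate matrix version in time exponential in roughly the square root of the side length. Our algorithms are exact, apply to every subspace, and have an exponent that depends only on the dimension of the subspace and the order.

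**Hilbert functions.** The number $k(r,\kappa)$ is familiar from Macaulay's growth theorem (Macaulay, 1927), which bounds the dimension of the candidate set by $k-1$. The Eisenbud–Green–Harris conjecture, for which OpenAI (2026) gives a proof in characteristic zero, yields bounds on the number of candidates when the homogenized kernel has finitely many complex projective zeros. We use neither result. Corollary 6 also covers real components of positive-dimensional zero sets.

**Origins of the techniques.** Recovering coordinates by differentiating an eliminant with respect to the projection goes back to Kronecker; see Giusti et al. (2001). The degree of that eliminant is the degree of the variety, which may be exponentially large. Theorem 5 instead differentiates a relation of degree at most $\kappa$. The rank argument in Lemma 4 follows the classical one for spaces of matrices of bounded rank (Flanders, 1962). The final search in Theorem 9 is the semijoin algorithm of Yannakakis (1981).
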